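# How Much Verified Data Does Efficient Robust Sparse Estimation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse Gaussian mean can be estimated from contaminated data with a number of samples linear in $k$, but polynomial-time algorithms appear to need a quadratic number. Charikar, Steinhardt and Valiant asked whether a modest amount of verified data can make untrusted data computationally easier to use. We answer this question for sparse mean estimation. Suppose that an $\varepsilon$-fraction of $n$ points in $\mathbb R^d$ is corrupted, the target error $\delta$ lies between $\tilde O(\varepsilon)$ and $\sqrt\varepsilon$, and $n$ lies inside the statistical–computational gap. If the adversary can see the verified data, we give a polynomial-time estimator that uses
$$(2+o(1))\,\frac{k}{\delta^2}\,\log\frac{d\,\varepsilon^2}{n\,\delta^4}$$
verified samples. A reduction from a planted clique problem shows that this is optimal, including the constant. If the verified data are secret, the same estimator saves up to a further factor of two, and low-degree polynomials cannot save more. Under the planted clique assumption, secrecy therefore has a purely computational value.

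## 1 Introduction

Consider estimating a $k$-sparse vector $\mu\in\mathbb R^d$ to error $\delta$ from $n$ samples of $\mathcal N(\mu,I)$, an $\varepsilon$-fraction of which an adversary has replaced. About $k\log d/\delta^2$ samples suffice when computation is unlimited. Known efficient algorithms need a number quadratic in $k$ or linear in $d$ (Balakrishnan et al., 2017; Diakonikolas et al., 2016). Statistical query bounds and average-case reductions indicate that this gap is inherent (Diakonikolas et al., 2017; Brennan & Bresler, 2020).

These lower bounds treat every sample as suspect. A learner can often pay for a few samples that are certainly clean. Charikar et al. (2017) formalized this as the *semi-verified* model. They asked how far a modest amount of verified data can help, "either computationally or information theoretically", to extract the information in a larger untrusted set. To our knowledge, it was not known whether verified data can close the gap for sparse means, or how much would be needed.

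> *How many verified samples does it take to overcome the $k^2$ barrier in polynomial time?*

**Algorithmic contribution.** Our estimator has two components: **(1)** *screening*, which selects a set of coordinates using the verified data, and **(2)** *filtering*, which reweights the untrusted points using top singular vectors. If the adversary sees the verified data, the screened set must contain almost all large coordinates of $\mu$. If it does not, a polynomially small fraction of them can be enough, because the adversary cannot tell which ones will be inspected.

**Theoretical significance.** Put $N=n\delta^4/\varepsilon^2$. Verified data alone reach error $\delta$ with about $2(k/\delta^2)\log(d/k)$ samples (Donoho et al., 1992). We show the following.

- With public verified data, the untrusted data replace $\log(d/k)$ by $\log(d/N)$ (Theorem 1). No polynomial-time estimator does better (Theorem 3).
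- With secret verified data, strictly fewer samples suffice whenever $\delta/\varepsilon$ is polynomially large. In an explicit range, half as many suffice (Theorem 2). This matches a low-degree lower bound (Theorem 4).
- For $k\le\sqrt d$, both models require $\Omega(k\log d/\delta^2)$ verified samples (Theorem 3). Overcoming the barrier thus costs a constant fraction of the budget that would make the untrusted data unnecessary.

Theorem 3 is conditional on a planted clique assumption, which follows from a conjecture of Brennan & Bresler (2020). The other theorems are unconditional.

## 2 Problem Setup

**Untrusted and verified data.** The unknown vector $\mu\in\mathbb R^d$ has support $S$ with $|S|\le k$. The points $x_1,\dots,x_n$ and $x'_1,\dots,x'_m$ are independent draws from $\mathcal N(\mu,I)$. An adversary picks $O\subseteq[n]$ with $|O|\le\varepsilon n$ and replaces the points $x_i$, $i\in O$, arbitrarily. The learner receives the resulting *untrusted* points $\tilde x_1,\dots,\tilde x_n$ and the *verified* points $x'_1,\dots,x'_m$.

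**Public and secret verification.** The adversary knows $\mu$ and $x_1,\dots,x_n$, and may be randomized. In the *public* model it also sees the verified points. In the *secret* model it does not.

**Learning goal.** An estimator $\hat\mu$ *succeeds* if $\Pr(\|\hat\mu-\mu\|>\delta)\to0$ as $d\to\infty$, uniformly over $\mu$ and the adversary.

**Parameter regime.** We write $A\ll B$ if $B/A\ge d^{c}$ for some constant $c>0$ and all large $d$. "With high probability" means with probability $1-o(1)$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Algorithms use real arithmetic and can sample Gaussians.

**Assumption 1.** Each of $k,n,1/\varepsilon,1/\delta$ has the form $d^{\text{constant}+o(1)}$, we have $\varepsilon\le1/2$, and
$$\frac{\delta}{\varepsilon\sqrt{\log(1/\varepsilon)}}\to\infty,\qquad \delta\le\sqrt\varepsilon,\qquad \frac{k}{\delta^2}\ll n\ll\min\{k^2,d\}\,\frac{\varepsilon^2}{\delta^4}.$$

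We assume this throughout. The last condition describes the gap: the untrusted data suffice statistically, but no efficient estimator using only them is known. The first two conditions imply $\varepsilon\to0$. Define exponents $\alpha,\nu,\rho$ and a constant $\beta>0$ by
$$k=d^{\alpha+o(1)},\qquad N=\frac{n\delta^4}{\varepsilon^2}=d^{\nu+o(1)},\qquad \frac{\delta^2}{\varepsilon^2}=d^{\rho+o(1)},\qquad m=\Big\lceil \frac{2\beta k\log d}{\delta^2}\Big\rceil .$$
Assumption 1 gives
$$\alpha+\rho<\nu<\min\{2\alpha,1\},\qquad k\ll N\le n,\qquad \varepsilon^2n=\frac{(n\delta^2)^2}{N}\gg\frac{k^2}{N}\gg1. \tag{1}$$
We seek the least $\beta$ at which a polynomial-time estimator succeeds. Using only the verified data corresponds to $\beta=1-\alpha$.

## 3 Proposed Methodology

The estimator takes $k$, $\varepsilon$ and a constant screening level $\tau>0$.

### 3.1 Screening Coordinates with the Verified Data

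Let $z=m^{-1/2}\sum_i x'_i$, so that $z\sim\mathcal N(\sqrt m\,\mu,I)$. Define the screened set and a reference vector by
$$W=\{j:|z_j|\ge\sqrt{2\tau\log d}\},\qquad \mu^{\rm ref}_j=\frac{z_j}{\sqrt m}\,\mathbf 1\{|z_j|>2\sqrt{\log d}\}.$$
Center the untrusted points by setting $y_i=\tilde x_i-\mu^{\rm ref}$. If $\|y_i\|_\infty>\log d$, reset $y_i$ to $0$.

### 3.2 Filtering the Untrusted Data

Let $\mathcal Q=\{q\in[0,1]^n:\sum_iq_i\ge(1-\varepsilon)n\}$. For a large absolute constant $C_0$, put
$$\mu(q)=\mu^{\rm ref}+\frac1n\sum_iq_iy_i,\qquad \Delta(s)=C_0\Big(\sqrt{\frac{s\log d}{n}}+\frac{s\log d}{n}+\varepsilon\log\frac1\varepsilon\Big).$$
Start from $q=\mathbf 1$ and repeat the following steps, for at most $nd^2\log^4d+1$ rounds.

1. Let $T$ index the $2k$ entries of $\mu(q)$ that are largest in absolute value.
2. For each nonempty $J\in\{W,T\}$, find the unit vector $u$ supported on $J$ that maximizes $\frac1n\sum_iq_i\langle y_i,u\rangle^2$. This is a top singular vector.
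3. If for some such $J$ the maximum exceeds $1+2\Delta(|J|)$, compute the scores $\psi_i=\langle y_i,u\rangle^2$ and update by Euclidean projection:
$$q\leftarrow\mathrm{Proj}_{\mathcal Q}\Big(q-\frac{n\Delta(|J|)}{\|\psi\|^2}\,\psi\Big).$$
4. Otherwise output $\hat\mu=\mu(q)_T$, the vector $\mu(q)$ with entries outside $T$ set to zero.

If the rounds run out, output $0$. The running time is polynomial.

**Remark 1.** The set $T$ is chosen among all $d$ coordinates. Weights learned on $W$ can therefore expose coordinates of $\mu$ that screening missed. This is the source of the gain in the secret model.

## 4 Theoretical Analysis

The proofs are in Appendix A, and the supporting lemmas are in Appendix B.

### 4.1 Analysis on Achievability

> **Theorem 1 (public verification).** If $\beta>1-\nu$, then the estimator of Section 3 succeeds in the public model for every $\tau\in(1-\nu,\beta)$.

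> **Theorem 2 (secret verification).** Let
> $$\lambda_*=\min\Big\{\frac{1-\nu}{2},\ \rho,\ \frac{\nu-\alpha}{2}\Big\},\qquad \beta_{\rm sec}=\big(\sqrt{1-\nu+2\lambda_*}-\sqrt{\lambda_*}\big)^2 .$$
> If $\beta>\beta_{\rm sec}$, then the estimator succeeds in the secret model for some $\tau$ depending only on $\alpha,\nu,\rho,\beta$.

**Implications of Theorems 1 and 2.** Neither theorem restricts the sizes or signs of the nonzero entries of $\mu$. The function $\lambda\mapsto\sqrt{1-\nu+2\lambda}-\sqrt\lambda$ is positive and strictly decreasing on $[0,(1-\nu)/2]$. Hence $\beta_{\rm sec}<1-\nu$ whenever $\rho>0$, and
$$\beta_{\rm sec}=\frac{1-\nu}{2}\quad\text{when}\quad 1-\nu\le\min\{2\rho,\ \nu-\alpha\}. \tag{2}$$
For example, take $k=d^{0.5}$, $\varepsilon=\delta^2=d^{-0.2}$ and $n=d^{0.8}$. The resulting values of $\beta$ are $0.5$ for verified data alone, $0.2$ in the public model, and $0.1$ in the secret model.

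### 4.2 Analysis on Hardness

In the *partite planted biclique* problem, the rows of a binary matrix are split into $\ell_1$ known parts of size $B_1$. Its columns are split into $\ell_2$ known parts of size $B_2$. Under the null hypothesis, all entries are independent fair bits. Under the planted hypothesis, we also choose one row from each row part and one column from each column part, independently and uniformly. The $\ell_1\ell_2$ entries where they meet are set to $1$.

**Assumption 2.** Fix integers $r_1,r_2\ge1$ and $c>0$. Let $B_i=B^{r_i}$ and $\ell_i\le B_i^{1-c}$. No test running in time polynomial in $B$ has both error probabilities tending to zero as $B\to\infty$.

On each side, the planted set is polynomially smaller than the square root of the number of vertices. Lemma 4 derives Assumption 2 from the $k$-partite hypergraph planted clique conjecture of Brennan & Bresler (2020).

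> **Theorem 3 (all polynomial-time estimators).** Under Assumption 2:
>
> (a) If $\beta<1-\nu$, no polynomial-time estimator succeeds in the public model.
>
> (b) If $\sqrt\beta<\sqrt{1-\nu/2}-\sqrt\alpha$, no polynomial-time estimator succeeds in the secret model.

**Implications of Theorem 3.** Theorems 1 and 3(a) locate the public threshold exactly at $\beta=1-\nu$. The bound in (b) is positive whenever $\alpha\le1/2$, because $\nu<1$. For $\beta_{\rm sec}<\beta<1-\nu$, the problem is solvable in polynomial time with secret verified data and is hard with public verified data.

The last result shows that low-degree estimators gain at most a factor of two from secrecy. For $\eta>0$, consider the following random instance, in which all the primitive variables are independent:
$$\mu=as,\quad a^2=(1+\eta)\frac{\delta^2}{k},\quad s_j\sim\mathrm{Ber}(\pi),\quad \pi=\Big(1-\frac1{\log d}\Big)\frac kd, \tag{3}$$
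$$\tilde x_i=x_i-\frac{o_i}{\varepsilon'}\,\mu,\qquad o_i\sim\mathrm{Ber}(\varepsilon'),\qquad \varepsilon'=\varepsilon/2. \tag{4}$$
With high probability $\mu$ is $k$-sparse and at most $\varepsilon n$ points are changed. The changes do not depend on the verified data.

> **Theorem 4 (low-degree estimators).** If $\beta<(1-\nu)/2$, there are $\eta,c>0$ with the following property. Suppose each coordinate of $\hat\mu$ is a polynomial of degree at most $d^c$ in the untrusted data, with coefficients depending arbitrarily on the verified data. Then on the instance (3)–(4),
> $$\mathbb E\|\hat\mu-\mu\|^2\ge(1+\eta-o(1))\,\delta^2 .$$

**Insights.** The main difficulty in Theorem 3 is to manufacture verified samples for a mean that the reduction does not know. We flag a pool of coordinates on which $z_j$ has exactly the same law whether or not $j$ is in the support. The planted instance can then be placed inside this pool without changing the joint law of $\mu$ and $z$. A pool containing almost all of the support can have size about $d^{1-\beta}$. The instance is hard when this exceeds $N$, and filtering succeeds when it is below $N$.

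## 5 Related Work

**Semi-verified learning** was introduced by Charikar et al. (2017), mainly for data with a majority of outliers. Liu et al. (2023) study dense mean estimation with a secret verified set. Chen et al. (2025) study high-accuracy list decoding and its connection to semi-verified accuracy. In our regime the untrusted data already suffice statistically, so verified data are needed only to save computation.

**Robust estimation.** Our weight updates and Lemma 2 follow the spectral method of Diakonikolas et al. (2016). Centering contaminated data at a clean reference and scoring it by squared projection on a top singular vector appears in Du et al. (2024), building on Diakonikolas et al. (2019).

**Screening** goes back at least to Fan & Lv (2008). The closest algorithm to that of Theorem 1 is by Azar & Nadler (2024). They screen with labeled data and then run PCA on unlabeled data, and obtain a sufficient condition of the same form for sparse Gaussian classification. Their model has no adversary, and our lower bounds do not apply to it. Their analysis retains almost all of the support, whereas Theorem 2 allows screening to retain a vanishing fraction.

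**Computational lower bounds.** Brennan & Bresler (2020) establish the barrier $k^2\varepsilon^2/\delta^4$ without verified data. Step 3 of our reduction uses the rejection kernels of Ma & Wu (2015) and Brennan et al. (2018). It also uses the design-matrix transformations of Brennan & Bresler (2020) and Bresler & Jiang (2023). The simulation of verified data is the new ingredient. Theorem 4 uses the cumulant method of Schramm & Wein (2022), which Even et al. (2025) have applied to sparse clustering.

## 6 Conclusion

Under a planted clique assumption, we determined to first order how many public verified samples are needed to overcome the computational barrier in robust sparse mean estimation. We also showed that secret verified samples can be strictly more valuable. In the secret model, the reduction determines the order of the required number for $k\le\sqrt d$, but not its constant. Our constant is matched only against low-degree estimators, and only in the range (2). The exact secret constant in general remains open.

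# Appendix

## A Proofs of Main Theorems

Write $\xi_i=x_i-\mu$ and $\bar\xi=\frac1n\sum_i\xi_i$. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. For the final weights $q$ of the estimator, define the error and the bias by
$$e=\mu(q)-\mu,\qquad b=e-\bar\xi .$$
In the proofs of Theorems 1 and 2 we choose a constant $\beta'\in(0,\beta)$ and set
$$a=\sqrt{2\beta'\log d/m}=\Theta(\delta/\sqrt k),\qquad H=\{j:|\mu_j|\ge a\}. \tag{5}$$
By Lemma 3, it suffices to show that $|W|\ll N$ and $|H\setminus(W\cup T)|=o(k)$ with high probability.

### A.1 Proof of Theorem 1

Choose $\beta'\in(\tau,\beta)$. Since $1-\tau<\nu$ and $\alpha<\nu$, Lemma 1(d) gives $|W|\ll N$. For $j\in H$,
$$\Pr(j\notin W)\le\bar\Phi\big((\sqrt{\beta'}-\sqrt\tau)\sqrt{2\log d}\big)\le d^{-(\sqrt{\beta'}-\sqrt\tau)^2}.$$
By Markov's inequality, $|H\setminus W|=o(k)$ with high probability. None of these events involves the adversary, so the estimator succeeds in the public model. ∎

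### A.2 Proof of Theorem 2

If $\lambda_*=0$, the claim follows from Theorem 1. Assume $\lambda_*>0$.

**Step 1: parameters.** By continuity, we can choose $\lambda\in(0,\lambda_*)$ and $\tau>1-\nu+2\lambda$ such that $\beta':=(\sqrt\tau-\sqrt\lambda)^2<\beta$. For $j\in H$,
$$p_j:=\Pr(j\in W)\ge p_*:=\bar\Phi(\sqrt{2\lambda\log d})=d^{-\lambda+o(1)}.$$
Both $\alpha$ and $1-\tau$ are smaller than $\nu-2\lambda$. Lemma 1(d) therefore gives $|W|\ll Np_*^2$. Also $\lambda<\rho<\alpha$ by (1), so $\varepsilon^2\ll\delta^2p_*$ and $kp_*\gg1$. Lemma 2 now yields
$$\|b_W\|+\varepsilon\ll\delta\sqrt{p_*}. \tag{6}$$

**Step 2: the screened coordinates represent every point.** Define
$$v_j=\mathrm{sign}(\mu_j),\qquad \hat v_j=v_j\,\mathbf 1\{j\in W\}/p_j\qquad(j\in H),$$
and set both vectors to zero outside $H$. Put $L=\sqrt{k/p_*}\,\log^2d$. We have $\|v\|\le L$. Since $\mathbb E\|\hat v\|^2\le k/p_*$, we also have $\|\hat v\|\le L$ with high probability.

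Let $\mathcal F$ consist of those vectors among $\xi_i$ and $\tilde x_i-\mu$, $i\in[n]$, whose $\ell_\infty$ norm is at most $2\log d$. In the secret model, $\mathcal F$ is independent of $z$. Condition on $\mathcal F$ and fix $f\in\mathcal F$. Then $\langle\hat v-v,f\rangle$ is a sum of independent centered terms. Each is at most $2\log d/p_*$ in absolute value, and their total variance is at most $4k\log^2d/p_*$. Since $kp_*\gg1$, Bernstein's inequality gives
$$\Pr\big(|\langle\hat v-v,f\rangle|>L\big)\le\exp(-\Omega(\log^2d)).$$
There are at most $2n$ such vectors. Hence, with high probability,
$$|\langle\hat v-v,f\rangle|\le L\quad\text{for all }f\in\mathcal F. \tag{7}$$

**Step 3: the bias along $v$ is small.** Work on the event of Lemma 1. Every $\xi_i$ belongs to $\mathcal F$, as does $\tilde x_i-\mu$ whenever $y_i\neq0$. By identity (11) in Lemma 2,
$$b=b'+\vartheta\,(\mu-\mu^{\rm ref}),\qquad|\vartheta|\le3\varepsilon,$$
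where $b'$ is a linear combination of vectors in $\mathcal F$ whose coefficients have total absolute value at most $3\varepsilon$. These coefficients depend on $z$, which is harmless because (7) holds for each vector separately. As $\|\mu-\mu^{\rm ref}\|\le1$, we get $|\langle\hat v-v,b\rangle|\le9\varepsilon L$. The vector $\hat v$ is supported on $W$, so (6) gives
$$|\langle v,b\rangle|\le L\big(\|b_W\|+9\varepsilon\big)=o(\delta\sqrt k).$$
Moreover $|\langle v,\bar\xi\rangle|\le2k\sqrt{\log d/n}=o(\delta\sqrt k)$. Thus $|\langle v,e\rangle|=o(ak)$.

**Step 4: few large coordinates are missed.** Lemma 3 gives $\|e_T\|=o(\delta)$ and $\max_{j\notin T}|\mu(q)_j|=o(a)$. Each $j\in H\setminus T$ therefore satisfies $v_je_j\le-(1-o(1))a$. Hence
$$\langle v,e\rangle\le\sqrt k\,\|e_T\|-(1-o(1))\,a\,|H\setminus T| .$$
Comparing with Step 3 gives $|H\setminus T|=o(k)$. ∎

### A.3 Proof of Theorem 3

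We turn a successful polynomial-time estimator into a test for partite planted biclique. Set $\chi=1$ in part (a) and $\chi=0$ in part (b).

**Step 1: parameters.** Choose $\eta>0$ so that $\beta'=(1+\eta)\beta$ still satisfies the hypothesis. Take $a,\pi,\varepsilon'$ from (3)–(4), and let $h=a\sqrt m$. Then $h^2=(2\beta'+o(1))\log d$.

Write $n=d^{\gamma+o(1)}$. For a sufficiently small constant $c>0$, let $B=\lceil d^c\rceil$ and
$$B_1=B^{\lceil\gamma/(2c)\rceil+1},\quad \ell_1=\lceil n/B_1\rceil,\qquad B_2=B^{\lceil\nu/(2c)\rceil+4},\quad \ell_2=\lceil d^{\nu/2+3c}\rceil .$$
Then $\ell_i\ll B_i$, so Assumption 2 applies. Using (1), we also have
$$B_1\le\sqrt n\,d^{2c+o(1)},\qquad B_2\le d^{\nu/2+5c+o(1)},\qquad \varepsilon B_1\gg1,\qquad k\gg\ell_2 .$$
The remaining parameters depend on the case.

| | $t$ | $B_3$ | bound on $M:=\ell_2B_3$ | $\exp(h^2/2+ht)$ |
|---|---|---|---|---|
| (a) | $\log\log d$ | $B_2$ | $d^{\nu+8c+o(1)}$ | $d^{\beta'+o(1)}$ |
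| (b) | $\sqrt{2\log k}$ | $\lceil kB_2/\ell_2\rceil$ | $d^{\alpha+\nu/2+5c+o(1)}$ | $d^{\beta'+2\sqrt{\alpha\beta'}+o(1)}$ |

In both cases $B_3\ge B_2$ and $M\gg k$. Set
$$\kappa=\frac{M}{2d},\qquad p=\frac{\pi}{\pi+(1-\pi)\kappa}=(2+o(1))\frac kM=o(1).$$
For small $c$ and large $d$, the hypothesis on $\beta'$ gives
$$\kappa\exp(h^2/2+ht)\le1. \tag{8}$$

**Step 2: simulating verified data.** Independently for each $j\in[d]$, draw $s_j\sim\mathrm{Ber}(\pi)$ and $z_j\sim\mathcal N(hs_j,1)$. Flag $j$ as follows.

- If $z_j>h+t$, do not flag it.
- If $z_j\le h+t$ and $s_j=1$, flag it.
- If $z_j\le h+t$ and $s_j=0$, flag it with probability $\kappa\exp(hz_j-h^2/2)$. This is at most one by (8).

Let $F$ be the flagged set. For $z_j\le h+t$, the joint density of being flagged and observing $z_j$ is $\pi\varphi(z_j-h)$ on $\{s_j=1\}$, and $(1-\pi)\kappa\varphi(z_j-h)$ on $\{s_j=0\}$. Their ratio does not depend on $z_j$. Consequently,
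$$\text{given }(z,F,s_{F^c}),\text{ the entries of }s_F\text{ are i.i.d. }\mathrm{Ber}(p). \tag{9}$$
The size of $F$ is binomial with mean at most $k+M/2$, so $|F|\le M$ with high probability. If this fails, the test outputs "null". With high probability $F$ contains $(1-o(1))k$ coordinates of the support of $s$. In case (b) it contains the whole support with high probability, since $k\bar\Phi(t)\to0$.

Create verified points $x'_i=z/\sqrt m+g_i-\bar g$, where $g_1,\dots,g_m$ are independent standard Gaussian vectors with average $\bar g$. If $z\sim\mathcal N(\sqrt m\,\mu,I)$, these points are i.i.d. $\mathcal N(\mu,I)$.

**Step 3: transforming the biclique instance.** We construct $Y\in\mathbb R^{n\times M}$, independently of Step 2. Up to total variation $o(1)$, it will satisfy $Y=Z$ under the null hypothesis, and
$$Y=-\frac a{\varepsilon'}\,(o-\varepsilon'\mathbf 1)(\sigma-\chi p\mathbf 1)^\top+Z \tag{10}$$
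under the planted hypothesis. Here $o,\sigma,Z$ are independent, with i.i.d. $\mathrm{Ber}(\varepsilon')$, $\mathrm{Ber}(p)$ and $\mathcal N(0,1)$ entries respectively.

Let $\theta=1/\log d$. Let $f_1$ be the density of $\mathcal N(\theta,1)$ conditioned to be at most $1/(2\theta)$. Then $f_1\le(\sqrt e+o(1))\varphi\le2\varphi$, so $f_0=2\varphi-f_1$ is also a density. Both can be sampled by rejection. Replace each input bit $1$ by a draw from $f_1$, and each bit $0$ by a draw from $f_0$. Call the resulting matrix $G$.

A fair bit becomes exactly $\mathcal N(0,1)$. A planted bit becomes $\mathcal N(\theta,1)$ up to total variation $\exp(-\Omega(\log^2d))$. Thus $G$ is standard Gaussian under the null. Under the planted hypothesis it is within total variation $o(1)$ of a standard Gaussian matrix plus $\theta\mathbf 1_{\rm row}\mathbf 1_{\rm col}^\top$, where the two vectors indicate the planted rows and columns.

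Now draw two block-diagonal matrices, with one block for each part and independent entries inside the blocks.

- $P$ has $\ell_1$ blocks of size $B_1\times B_1$ with entries $\mathrm{Ber}(\varepsilon')-\varepsilon'$. Keep only its first $n$ rows.
- $Q$ has $\ell_2$ blocks of size $B_3\times B_2$ with entries $\mathrm{Ber}(p)-\chi p$.

We use the matrix Bernstein inequality (Tropp, 2012). Suppose $A$ has both dimensions at most $D$, and its entries are independent, centered, bounded by one and of variance at most $w$. Then
$$\Pr(\|A\|\ge x)\le2D\exp\Big(-\frac{x^2}{2wD+2x/3}\Big).$$
Here $\varepsilon B_1\gg1$ and $pB_3=(2+o(1))k/\ell_2\gg1$. In case (b) we have $pB_2\le3$, so the mean of each block of $Q$ has norm $p\sqrt{B_2B_3}\le3\sqrt{k/\ell_2}$. A union bound over the blocks shows that, with high probability,
$$\|P\|\le\sqrt{\varepsilon B_1}\,\log d,\qquad\|Q\|\le\sqrt{k/\ell_2}\,\log d .$$
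If this fails, the test outputs "null". Otherwise consider the linear map $\mathcal L(G)=-\frac{a}{\varepsilon'\theta}PGQ^\top$ between spaces with the Frobenius norm. Since $\delta^2/\varepsilon=\sqrt{N/n}$,
$$\|\mathcal L\|^2=O\Big(\frac{\delta^2B_1\log^6d}{\varepsilon\,\ell_2}\Big)=O\Big(\frac{B_1}{\sqrt n}\cdot\frac{\sqrt N}{\ell_2}\log^6d\Big)\le d^{-c+o(1)}<1 .$$
Let $Y$ be $\mathcal L(G)$ plus independent centered Gaussian noise with covariance $I-\mathcal L\mathcal L^\top$. Given $P$ and $Q$, the total noise in $Y$ is standard Gaussian. Multiplication by $\mathbf 1_{\rm row}$ or $\mathbf 1_{\rm col}$ selects exactly one column from each block. Hence $P\mathbf 1_{\rm row}=o-\varepsilon'\mathbf 1$ and $Q\mathbf 1_{\rm col}=\sigma-\chi p\mathbf 1$, with $o$ and $\sigma$ as claimed. This proves (10).

**Step 4: assembling the instance.** Identify $F$ with the first $|F|$ columns of $Y$. For $j\in F$, set $\tilde x_{ij}=Y_{ij}+\chi ap$. For $j\notin F$, draw $\tilde x_{ij}\sim\mathcal N(as_j,1)$ independently.

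Suppose that (10) holds. Let $s'$ equal $\sigma$ on $F$ and $s$ elsewhere, and put $\mu=as'$. By (9), the triple $(s',z,F)$ has the same law as $(s,z,F)$, apart from the negligible event $|F|>M$. So the verified points are a correct sample for $\mu$. Expanding (10) gives
$$\tilde x_i=\mu+\xi_i-o_i\,\frac a{\varepsilon'}\,(s'-\chi p\mathbf 1)_F,$$
where the $\xi_i$ are independent standard Gaussian vectors, independent of $(o,s',z,F)$.

With high probability $\mu$ is $k$-sparse and $\sum_io_i\le\varepsilon n$. A public adversary can produce these shifts, because it can sample $F$ from $(\mu,z)$. In case (b), with high probability the shift of a corrupted point equals $-\mu/\varepsilon'$, which a secret adversary can produce. In either case, the instance is within total variation $o(1)$ of a mixture of admissible instances. The estimator therefore returns $\hat\mu$ with $\|\hat\mu-\mu\|\le\delta$ with high probability.

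**Step 5: the test.** Fix $\zeta\in(0,1)$ with $(1+\eta)(1-\zeta)^2>1$. Run the estimator up to its time bound, and let $\hat S=\{j\in F:\hat\mu_j\ge\zeta a\}$. Output "planted" exactly when
$$1\le|\hat S|\le2k/\zeta^2\qquad\text{and}\qquad\|Yu\|^2\ge n+\sqrt{nk}\,\log d,\quad\text{where }u=\mathbf 1_{\hat S}/\sqrt{|\hat S|}.$$
There are $\exp(O(k\log d))$ possible vectors $u$, and $k\log d\le n$. By Gaussian and chi-squared tail bounds, with high probability all of them satisfy
$$\big|\|Zu\|^2-n\big|=O(\sqrt{nk\log d}),\qquad|\langle Zu,o-\varepsilon'\mathbf 1\rangle|=O(\sqrt{k\log d})\,\|o-\varepsilon'\mathbf 1\|.$$
The first bound shows that under the null hypothesis the test outputs "null" with high probability, whatever the estimator does.

Under the planted hypothesis, $\|\hat\mu-\mu\|\le\delta$ has two consequences. First, $\hat S$ contains at most $k/\zeta^2$ coordinates outside the support $S$ of $\mu$. Second, it misses at most $k/((1+\eta)(1-\zeta)^2)$ coordinates of $S\cap F$. Thus $|\hat S|\le2k/\zeta^2$ and $|\hat S\cap S|=\Omega(k)$. As $p=o(1)$, this gives $\langle\sigma-\chi p\mathbf 1,u\rangle=\Omega(\sqrt k)$.

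Let $A=\|(Y-Z)u\|$. With high probability $\|o-\varepsilon'\mathbf 1\|^2=\Theta(\varepsilon n)$, and then
$$A^2=\Omega(n\delta^2/\varepsilon)=\Omega(\sqrt{nN})\gg\sqrt{nk}\ge k .$$
It follows that
$$\|Yu\|^2\ge n-O(\sqrt{nk\log d})+A^2-O(A\sqrt{k\log d})\ge n+\sqrt{nk}\,\log d .$$
The test runs in polynomial time and both of its error probabilities tend to zero. This contradicts Assumption 2. ∎

### A.4 Proof of Theorem 4

We use Theorem 2.2 of Schramm & Wein (2022). Let $Y=X+Z$, where $Z$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of a bounded pair $(x,X)$ with $x$ scalar. Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(Y)-x)^2\ge\mathbb Ex^2-\sum_{|\Gamma|\le D}\kappa_\Gamma^2/\Gamma! .$$
Here $\Gamma$ ranges over multisets of entries of $X$, and $\kappa_\Gamma$ is the joint cumulant of $x$ and the entries in $\Gamma$. The factor $\Gamma!\ge1$ is the product of the factorials of the multiplicities.

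**Step 1: conditioning on the verified data.** Choose $\eta$ so that $\beta'=(1+\eta)\beta<(1-\nu)/2$, and let $h=a\sqrt m$. Given the verified data, the $s_j$ are independent Bernoulli variables with means $\pi_j\le\frac\pi{1-\pi}\exp(hz_j-h^2/2)$. Hence
$$\mathbb E\sum_j\pi_j^2=\mathbb E\sum_j\pi_js_j\le\frac{d\pi^2e^{h^2}}{1-\pi}=d^{2\alpha-1+2\beta'+o(1)} .$$
Put $K=d^{2\alpha-\nu-c_1}$, where $0<c_1<\min\{2\alpha-\nu,\ 1-\nu-2\beta'\}$. With high probability, $\sum_j\pi_j^2\le K$ by Markov's inequality and $\sum_j\pi_j=(1-o(1))k$ by Chebyshev's inequality. Fix verified data with these properties. By (1), $1\le K\le\varepsilon^2n$ and $K\ll k$.

**Step 2: bounding one cumulant.** Take $x=s_l$ and $X_{ij}=a\omega_is_j$, where $\omega_i=1-o_i/\varepsilon'$. Then $\mathbb E\omega_i=0$, and $\mathbb E|\omega_i|^g\le\varepsilon(\varepsilon')^{-g}$ for $g\ge1$. View $\Gamma$ as a bipartite multigraph with $t\ge1$ edges, $r$ rows, and $r'$ columns other than $l$. Recall that
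$$\kappa_\Gamma=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{V\in\mathcal P}\mathbb E\prod_{v\in V}v,$$
where $\mathcal P$ ranges over partitions of the $t+1$ variables.

A joint cumulant vanishes if its variables split into two independent groups. So $\kappa_\Gamma=0$ unless $\Gamma$ is connected and contains column $l$. If some row has degree one, every term in the sum vanishes. A nonzero cumulant therefore has $r\le t/2$ and $r'\le t-r$. There are at most $(t+1)^t$ partitions, and each coefficient is at most $(t+1)^t$ in absolute value. Thus
$$|\kappa_\Gamma|\le(t+1)^{2t}\,(a/\varepsilon')^t\,\varepsilon^r\prod_{\text{columns }j\text{ of }\Gamma}\pi_j .$$

**Step 3: summing.** There are at most $(t+1)^2$ choices of $(r,r')$ and at most $(t+1)^{2t}$ multigraphs on given vertex sets. Summing over row sets contributes at most $n^r$. Summing $\prod_j\pi_j^2$ over column sets contributes at most $\pi_l^2K^{t-r}$. Since $\varepsilon^2n/K\ge1$ and $r\le t/2$,
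$$\sum_{|\Gamma|=t}\kappa_\Gamma^2\le\pi_l^2(t+1)^{8t}\Big(\frac{a^2K}{\varepsilon'^2}\Big)^t\Big(\frac{\varepsilon^2n}{K}\Big)^{t/2}\le\pi_l^2\Big(16(1+\eta)^2(D+1)^{16}\,\frac{NK}{k^2}\Big)^{t/2}.$$
We have $NK/k^2=d^{-c_1+o(1)}$, so the last base tends to zero for $D\le d^{c_1/20}$. Adding the term $\pi_l^2$ for the empty multiset gives $\sum_{|\Gamma|\le D}\kappa_\Gamma^2\le2\pi_l^2$. The conditional mean squared error of $\hat\mu$ is therefore at least
$$a^2\sum_l(\pi_l-2\pi_l^2)=(1-o(1))\,a^2k=(1+\eta-o(1))\,\delta^2 .$$
Averaging over the verified data completes the proof. ∎

## B Necessary Lemmas

### B.1 Concentration

**Lemma 1.** With high probability, the following statements hold.

(a) $\|z-\sqrt m\,\mu\|_\infty\le2\sqrt{\log d}$ and $\|\mu-\mu^{\rm ref}\|^2\le\varepsilon\log(1/\varepsilon)\le1$.

(b) $\max_i\|\xi_i\|_\infty\le\frac12\log d$ and $\|\bar\xi\|_\infty\le2\sqrt{\log d/n}$. In particular, $y_i=x_i-\mu^{\rm ref}$ for all $i\notin O$.

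(c) For every nonempty $J\subseteq[d]$, every unit vector $u$ supported on $J$, and every $w\in[0,1]^n$ with $\sum_iw_i\le2\varepsilon n$,
$$\Big|\frac1n\sum_i\langle x_i-\mu^{\rm ref},u\rangle^2-1\Big|\le\Delta(|J|),\qquad\frac1n\sum_iw_i\langle x_i-\mu^{\rm ref},u\rangle^2\le\Delta(|J|).$$

(d) $|W|\le k+d^{1-\tau}\log d$.

*Proof.* The $\ell_\infty$ bounds follow from Gaussian tails and a union bound. On the first of these events, $\mu^{\rm ref}$ is supported on $S$ and $\|\mu-\mu^{\rm ref}\|_\infty\le4\sqrt{\log d/m}$. Therefore $\|\mu-\mu^{\rm ref}\|^2\le8\delta^2/\beta\le8\varepsilon/\beta$. This proves (a), since $\varepsilon\to0$.

For (c), let $Z$ be an $n'\times s$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, every unit vector $u$ satisfies $\big|\|Zu\|-\sqrt{n'}\big|\le\sqrt s+t$ (Davidson & Szarek, 2001). We apply this to the $\xi_i$ restricted to each set $J$ of size $s$, in two ways:

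- to all $n$ rows, with $t^2=6s\log d$;
- to each set of $n'=\lceil2\varepsilon n\rceil$ rows, with $t^2=6s\log d+2n'\log(en/n')$.

A sum weighted by $w$ is at most the sum of its $n'$ largest unweighted terms. A union bound therefore proves both inequalities with $\xi_i$ in place of $x_i-\mu^{\rm ref}$, and with some absolute constant in place of $C_0$.

Adding $\mu-\mu^{\rm ref}$ changes the first average by at most $2|\langle\bar\xi,u\rangle|+\|\mu-\mu^{\rm ref}\|^2$, and $|\langle\bar\xi,u\rangle|\le2\sqrt{s\log d/n}$. For the second average, use $(x+y)^2\le2x^2+2y^2$. A large enough $C_0$ absorbs both changes.

Finally, each $j\notin S$ belongs to $W$ with probability at most $d^{-\tau}$. Markov's inequality gives (d). ∎

### B.2 Necessary Lemmas for Theorems 1 and 2

**Lemma 2.** On the event of Lemma 1, the estimator reaches its output step. For $J\in\{W,T\}$ with $|J|\log d\le N$, the final bias satisfies
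$$\|b_J\|^2=O\Big(\delta^2\sqrt{\frac{|J|\log d}{N}}+\varepsilon^2\log\frac1\varepsilon\Big).$$

*Proof.* Let $q^*\in\mathcal Q$ be the indicator of $[n]\setminus O$, and write $\Delta=\Delta(|J|)$. At an update, Lemma 1(c) gives $\langle q^*,\psi\rangle\le n(1+\Delta)$, so $\langle q-q^*,\psi\rangle>n\Delta$. Projection onto $\mathcal Q$ does not increase the distance to $q^*$. The update therefore decreases $\|q-q^*\|^2$ by at least
$$\frac{n^2\Delta^2}{\|\psi\|^2}\ge\frac1{d^2\log^4d},$$
where we used $\psi_i\le d\log^2d$ and $\Delta^2\ge1/n$. Initially $\|q-q^*\|^2\le n$, which proves the first claim.

For the final $q$, put $w_i=1-q_i\mathbf 1\{i\notin O\}$. Then $\sum_iw_i\le2\varepsilon n$ and
$$b=\frac1n\sum_{i\in O}q_iy_i-\frac1n\sum_{i=1}^nw_i\,(x_i-\mu^{\rm ref}). \tag{11}$$
Let $u$ be a unit vector supported on $J$. By Lemma 1(c), $\frac1n\sum_{i\notin O}q_i\langle y_i,u\rangle^2\ge1-2\Delta$. The stopping rule then gives $\frac1n\sum_{i\in O}q_i\langle y_i,u\rangle^2\le4\Delta$. Applying Cauchy–Schwarz to both sums in (11),
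$$|\langle b,u\rangle|\le\sqrt{4\varepsilon\Delta}+\sqrt{2\varepsilon\Delta}.$$
Hence $\|b_J\|^2\le12\varepsilon\Delta$. The stated bound follows from $\varepsilon/\sqrt n=\delta^2/\sqrt N$ and $|J|\log d\le N\le n$. ∎

**Lemma 3.** Suppose that the event of Lemma 1 holds and $|W|\ll N$. With $a$ and $H$ as in (5), we have $\|e_T\|=o(\delta)$, $\max_{j\notin T}|\mu(q)_j|=o(a)$, and
$$\|\hat\mu-\mu\|^2\le\Big(\frac{\beta'}{\beta}+o(1)\Big)\delta^2+O(a^2)\,|H\setminus(W\cup T)| .$$

*Proof.* By Lemma 2 and Assumption 1, both $\|b_T\|$ and $\|b_W\|$ are $o(\delta)$. On any $2k$ coordinates, $\bar\xi$ has squared norm at most $8k\log d/n=o(\delta^2)$. Hence $\|e_T\|$ and $\|e_{S\cap W}\|$ are $o(\delta)$.

At least $k$ coordinates of $T$ lie outside $S$, and on these $\mu(q)_j=e_j$. By the choice of $T$,
$$\max_{j\notin T}|\mu(q)_j|\le\min_{j\in T}|\mu(q)_j|\le\|e_T\|/\sqrt k=o(a).$$
Now decompose the error as
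$$\|\hat\mu-\mu\|^2=\|e_T\|^2+\|\mu_{(S\cap W)\setminus T}\|^2+\|\mu_{S\setminus(W\cup T)}\|^2 .$$
The second term is $o(\delta^2)$, since $|\mu_j|\le|\mu(q)_j|+|e_j|$. In the third term, coordinates outside $H$ contribute at most $ka^2\le(\beta'/\beta)\delta^2$. For $j\notin W$, Lemma 1(a) gives $\sqrt m\,|\mu_j|\le(\sqrt{2\tau}+2)\sqrt{\log d}$. So each remaining coordinate contributes $O(a^2)$. ∎

### B.3 The Planted Clique Assumption

The $k$-partite hypergraph planted clique conjecture of Brennan & Bresler (2020) concerns $r$-uniform hypergraphs, for each fixed $r$. The case $r=2$ is their $k$-partite planted clique conjecture. The vertices are divided into $\ell$ known parts of size $B$. Under the null hypothesis, each hyperedge is present independently with probability $1/2$. Under the planted hypothesis, a clique is added on one uniformly random vertex from each part. The conjecture implies that if $\ell=o(\sqrt{\ell B})$, no polynomial-time test has both error probabilities tending to zero.

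**Lemma 4.** This conjecture implies Assumption 2.

*Proof.* Take $r=r_1+r_2$ and $\ell=r\ell_0$, where $\ell_0=\lfloor B/\log B\rfloor$. Divide the parts into $r$ groups of $\ell_0$ parts each. Index rows by tuples with one vertex from each of the first $r_1$ groups. Index columns likewise using the other $r_2$ groups. Let an entry be $1$ when the corresponding hyperedge is present. Distinct entries correspond to distinct hyperedges.

Products of parts divide the rows into $\ell_0^{r_1}$ parts of size $B_1$, and the columns into $\ell_0^{r_2}$ parts of size $B_2$. Under the planted hypothesis, each such part contains exactly one tuple of clique vertices. The entries forced to be $1$ are exactly those whose row and column are both such tuples.

Permute the rows and columns independently and uniformly within each part. This makes the planted positions independent and uniform. For large $B$ we have $\ell_0^{r_i}\ge B_i^{1-c}\ge\ell_i$, so we can discard parts until $\ell_1$ row parts and $\ell_2$ column parts remain. Under each hypothesis, the result has exactly the corresponding partite planted biclique law. ∎
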